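# One Scheduler Is Near-Minimax for Open-Ended Task Discovery under Every Monotone Generator Guarantee with Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

In open-ended Bayesian optimization, a generator mutates existing tasks into new ones, and the value of a task is learned by optimizing it. Analyses usually fix one assumption on the generator and bound one scheduler under it. We handle a whole family of assumptions at once. A *guarantee* is a stochastic lower bound on the value of a child given the value of its parent. We require it to be monotone and to have diminishing returns.

For Matérn or squared-exponential tasks with Gaussian noise, we give an explicit formula for the worst-case budget needed to reach a target value under any such guarantee. The formula is accurate up to logarithms, the number $M$ of mutation modes, and the resolution of single-task optimization. One scheduler, which is never told the guarantee, attains it. Whatever value a tailored algorithm can secure in $T$ rounds against all generators meeting the guarantee, this scheduler secures in $\tilde O(MT)$ rounds, up to that resolution. Neither the factor $M$ nor diminishing returns can be dropped.

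## 1 Introduction

Bayesian optimization (BO) is increasingly run inside a second loop that decides what to optimize. In Generate-Select-Refine (GSR), Adachi, Suzuki and Ziomek [1] let a language model mutate a task and use BO to learn what each mutation is worth. Their aim is the best task that a finite budget can achieve. They prove a logarithmic overhead over single-task BO, assuming that at every resolution a mutation of a well-resolved task is near-optimal with constant probability.

That assumption supplies most of the discovery. A generator may instead improve in small steps, or in rare jumps, or less often as tasks get better. The scheduler then faces a real choice. It can test every child, keep a population under weak selection, judge a task by its offspring, or return to old branches. The best choice would seem to depend on details of the generator that the user does not know.

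We show that, in the worst case over generators meeting a monotone guarantee with diminishing returns, this knowledge is worth little. It suffices to keep one certified anchor, mutate it repeatedly *without evaluating*, optimize the last task of the chain, and accept that task if its certificate is higher. Sharing the budget among chain lengths and optimization efforts removes the need to tune them. Most of the work lies in proving that no other strategy does substantially better.

**Our contributions.** All results concern the quality of the recommended design, for the task classes of §2.1.

1. We define an explicit *discovery cost* $H(v)$ for every monotone guarantee with diminishing returns. We prove that it bounds the worst-case budget of every adaptive algorithm from below, up to logarithms and the single-task resolution (Theorem 4.2).
2. We give one scheduler that meets this bound for all such guarantees, up to a further factor $\tilde O(M)$ (Theorem 4.1, Corollary 4.3).
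3. Within this family, we determine exactly when discovery is as cheap as single-task BO up to logarithms (Corollary 4.4). Without diminishing returns, not knowing the guarantee can cost a factor superexponential in $M$ (Proposition 4.6).

### 1.1 Related Work

**Generative optimization.** GSR [1] bounds cumulative task regret under constant or geometrically decaying refinement probabilities. POLCA [2] assumes an improvement of fixed size with fixed probability, and its bound under noise depends on a covering number of the program space. Fackeldey and Schütte [3] bound hitting times through escape probabilities between fitness levels. Proposition 4.5 shows that the size and probability of an improvement do not determine the optimal budget.

**Evolutionary algorithms.** The closest result in spirit is that of Borisovsky and Eremeev [4]: with monotone mutation and *exact* evaluations, always mutating the best individual is optimal. In our setting, finding out which individual is best is the main expense. Lengler and Raman Ravi [5] analyze the noise-free $(\mu+1)$-ES when increments do not depend on the parent. Brandenberger, Doron-Arad and Mossel [6] study the query complexity of general policies with guided operators. Large mutations [7] and cheaper evaluations [8] are known ways to cope with noise. To our knowledge, no earlier work matches a scheduler against all algorithms for every parent-dependent guarantee in a family like ours.

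**Infinite-armed bandits** [9, 10, 11] correspond to a child law that ignores the parent.

**Borrowed tools.** Sharing a budget across geometric scales comes from universal restarts [12] and Hyperband [13]. Heavy-tailed mutation [14] applies a similar idea to step sizes. Our lower bound uses hidden bumps, as in kernel bandits [15, 16], and truncated moments in the style of Pruitt [17].

## 2 Problem Setting

### 2.1 Tasks and evaluations

**Tasks.** Task $i$ has an objective $f^{(i)}$ on $[0,1]^d$ with RKHS norm at most $B$, and a nondecreasing $L$-Lipschitz utility $u^{(i)}:\mathbb R\to[0,1]$. Both are unknown. A design $\mathbf x$ has utility $u^{(i)}(f^{(i)}(\mathbf x))$. The *value* $U^{(i)}$ is the largest utility of a design.

**Task classes.** We fix one of the following classes, each with an exponent $q$.

- The kernel is Matérn with $\nu>1$, and $LB$ exceeds a constant depending on the kernel and $d$. Then $q=2+d/\nu$.
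- The kernel is squared-exponential, or each task has a single design. Then $q=2$.

**Evaluations.** Evaluating a design takes one round. It returns the objective and the utility of that design, each with independent $N(0,1)$ noise.

**Inner optimizer.** We use a routine $\mathrm{BO}(i,n)$ that spends $n$ evaluations on task $i$ and returns a design. For a constant $A\ge1$ and every $\tau\in(0,1]$, it satisfies
$$n\ge A\tau^{-q}\log^A(e/\tau)\quad\Longrightarrow\quad \Pr\big(\text{returned utility}\ge U^{(i)}-\tau\big)\ge\tfrac12. \tag{1}$$
Maximum variance reduction has simple regret $\tilde O(n^{-1/q})$ with high probability for these kernels [18], so it satisfies (1). Thus $T^{-1/q}$ is the single-task resolution at budget $T$.

Constants $C$ depend only on the task class and $A$, and may change between occurrences.

### 2.2 Generator guarantees

The algorithm starts with an arbitrary seed task. In one round it may call $\mathsf{Gen}(i,a)$ on any existing task $i$, with a *mode* $a\in[M]$, and obtain a child. Modes can stand for mutation ratios, prompts or models. The algorithm sees only task indices and evaluation results.

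**Definition 2.1 (Guarantee).** A *guarantee* is a family of measurable maps $g_a:[0,1]\times[0,1]\to[0,1]$, $a\in[M]$, such that
$$0\le g_a(x',\omega)-g_a(x,\omega)\le x'-x\qquad\text{for all }x\le x'\text{ and all }\omega. \tag{2}$$
A generator *meets* $g$ if, conditionally on the entire past, the value of $\mathsf{Gen}(i,a)$ stochastically dominates $g_a(U^{(i)},\omega)$ with $\omega$ uniform. The past includes all existing tasks and the generator's internal state.

The first inequality in (2) is *monotonicity*: a better parent is promised a child that is at least as good. The second is *diminishing returns*: a better parent is promised no larger an increment. Both restrict only the lower bound. The generator itself may use the full history and need not be monotone or Markov.

### 2.3 Achievable values and the discovery cost

**Definition 2.2 (Minimax budget).** $T^\star(v)$ is the least $T$ for which some $T$-round algorithm outputs a task of value at least $v$ with probability at least $1/2$, for every seed and every generator meeting $g$. The algorithm may depend on $g$ and $v$.

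Let $X^a_0(x)=x$ and $X^a_\ell(x)=g_a(X^a_{\ell-1}(x),\omega_\ell)$, with independent uniform $\omega_\ell$. This is the value promised after $\ell$ mutations without selection.

**Definition 2.3 (Discovery cost).** For $v\in(0,1]$,
$$H(v)=\sup_{0\le x<v}\ \inf_{a,\ell,\tau}\ \frac{\ell+\tau^{-q}}{\Pr\big(X^a_\ell(x)\ge x+\tau\big)}\cdot\max\Big\{1,\frac{v-x}{\tau}\Big\}, \tag{3}$$
where $a\in[M]$, $\ell\in\{1,2,4,\dots\}$ and $\tau\in(0,1]$. Division by zero gives $+\infty$.

The fraction is the cost of producing and detecting one gain of size $\tau$. The maximum counts how many such gains separate $x$ from $v$.

## 3 Mutate-Optimize-Certify (MOC)

MOC stores an anchor task, a design for it, and a lower confidence bound $b$ on the utility of that design. It always recommends this pair. It starts with the seed, any design, and $b=0$. Its inputs are a confidence level $\delta$ and the inner optimizer.

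**Trials.** If the $j$-th trial has type $(a,\ell,n)$, it runs as follows.

1. **Mutate.** Starting at the anchor, apply mode $a$ successively $\ell$ times. Call the last task $i$.
2. **Optimize.** Run $\mathrm{BO}(i,n)$.
3. **Certify.** Evaluate the returned design $n$ times. Let $b'$ be the mean observed utility minus $\sqrt{2\log(4j^2/\delta)/n}$. If $b'>b$, store $i$, this design and $b'$ in place of the current ones.

**Algorithm 1 (MOC).** For $k=1,2,\dots$, run *phase* $k$, which consists of $k$ *sweeps*. A sweep runs $2^k/n$ trials of type $(a,\ell,n)$ for every $a\in[M]$ and all powers of two $\ell\le n\le2^k$.

The schedule uses no horizon, target, Lipschitz constant or success probability.

## 4 Theoretical Analysis

### 4.1 Main bounds

**Theorem 4.1 (Upper bound).** Let the generator meet a guarantee $g$. Let $v,\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, and suppose $N=H(v)+\epsilon^{-q}$ is finite. With probability at least $1-\delta$, every recommendation of MOC after
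$$CMN\log^C(MN/\delta)$$
rounds has utility at least $v-\epsilon$.

**Theorem 4.2 (Lower bound).** Let $g$ be a guarantee and $v,\epsilon\in(0,1]$. Every integer $T\ge\max\{T^\star(v+\epsilon),\epsilon^{-q}\}$ satisfies
$$H(v)\le CT\log^C(eT).$$

*Proof sketch.* If $H(v)$ is large, there is a level from which every unevaluated chain progresses slowly. We turn this into a generator that defeats all algorithms.

(a) *One step.* At each scale above a cutoff, upward jumps of a mode are either very rare or erased by a downward drift.

(b) *Independent layers.* The value of a child is the maximum of several processes, one per scale, driven by independent randomness above a common floor. This still meets the guarantee.

(c) *Erasing information.* When the algorithm has gathered a constant amount of information about one layer, the floor is raised past that layer. By (a), these raises add up to little.

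(d) *Large jumps.* Jumps too large to be covered by the floor are unlikely ever to be noticed.

Appendices A and B give the full proofs of both theorems.

**Corollary 4.3 (One scheduler for all guarantees).** Suppose the generator meets a guarantee $g$ with $T^\star(v)\le T$, where $T\ge1$ is an integer. With probability at least $1-\delta$, every recommendation of MOC after $CMT\log^C(MT/\delta)$ rounds has utility at least $v-2T^{-1/q}$.

*Proof.* Put $\epsilon=T^{-1/q}$. The claim is trivial if $v\le\epsilon$. Otherwise Theorem 4.2 bounds $H(v-\epsilon)$, and Theorem 4.1 applies with target $v-\epsilon$. ∎

A generator usually meets many guarantees, and the corollary applies to each of them. The competing algorithm may use populations, tree search or any within-task optimizer.

### 4.2 Discussion of the theoretical results

The proofs for this section are in Appendix C.

**Q. When is discovery as cheap as single-task BO?** The refinement condition of [1] has the following necessary and sufficient counterpart.

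**Corollary 4.4.** Fix a guarantee with values in $[0,U^\star]$, where $0<U^\star\le1$. The following are equivalent, with hidden constants that may depend on $g$.

1. $T^\star(U^\star-\epsilon)=\tilde O(\epsilon^{-q})$.
2. For every $\Delta\in(0,U^\star]$, there are a mode $a$ and a power of two $\ell=\tilde O(\Delta^{-q})$ such that $X^a_\ell(U^\star-\Delta)$ exceeds $U^\star-\Delta$ by $\tilde\Omega(\Delta)$ with probability $\tilde\Omega(1)$.

Tildes hide powers of $\log(e/\epsilon)$ and $\log(e/\Delta)$, respectively.

So no single mutation has to be a good refinement. A polynomially long chain of them may do the job.

**Q. Do the unevaluated chains matter?** They change the exponent.

**Proposition 4.5.** Let $M=1$, $0<p\le1/2$ and $v\in[1/2,3/4]$, and let $s,\epsilon>0$ be small.

(a) *Decaying refinement.* Fix $\beta\ge0$. Suppose the guarantee is that, for every $\Delta\in(0,1]$, a parent within $\Delta$ of $1$ has a child within $\Delta/2$ of $1$ with probability $p\Delta^\beta$. Then $H(1-\epsilon)\asymp\epsilon^{-q-\beta}/p$.

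(b) *Strict improvement.* If $g(x,\omega)=\min\{x+s,1\}$ with probability $p$, and $0$ otherwise, then $H(v)\asymp s^{-q-1}/p$.

(c) *Neutral mutation.* If $g(x,\omega)$ is $x\pm s$ with equal probabilities, clipped to $[0,1]$, then $H(v)\asymp s^{-2(q+1)/(q+2)}$.

Case (a) gives simple regret $\tilde O(T^{-1/(q+\beta)})$ for fixed $p$ and every $\beta$. Under the analogous decay, the cumulative bound of [1] for $q=2$ is sublinear only when $\beta<2$. Case (b) has the form assumed in [2], and our bound involves no covering number.

For $p=1/2$, cases (b) and (c) promise the same improvement with the same probability. Yet for $q=2$ they cost $s^{-3}$ and $s^{-3/2}$. The lineages of GSR have depth $O(\log T)$, so its worst-case budget is $e^{\Omega(1/s)}$ in both cases.

**Q. Can the factor $M$ or diminishing returns be removed?** No.

**Proposition 4.6.**

(a) There is a family of guarantees with $T^\star(1)=1$ such that any single algorithm reaching value $1/2$ with probability $1/2$ under all of them needs at least $M/2$ rounds.

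(b) If the second inequality in (2) is dropped, there is a family with $T^\star(1)\le M$ for which such an algorithm needs at least $\sqrt{M!/2}$ rounds.

## 5 Conclusion and Limitations

Under a monotone guarantee with diminishing returns, the worst-case cost of task discovery can be read off from unevaluated mutation chains. One scheduler nearly attains that cost without knowing the guarantee.

The optimality is worst-case over generators that meet a one-sided bound, and the hard generator uses the evaluation history. A particular generator can be easier. Informative task descriptions, transfer between related objectives, and guarantees involving several parents lie outside the model. We have not optimized the logarithmic factors.

Unlike [1], we charge for generator calls and measure the recommended design rather than cumulative regret. For cumulative regret, adaptation faces obstacles even when children ignore their parents [10]. Whether a single monotone mode without diminishing returns allows polylogarithmic overhead remains open.

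## A Proof of Theorem 4.1

**Step 1: certificates.** The certificate of trial $j$ exceeds the true utility with probability at most $\delta/(4j^2)$. So all certificates are valid with probability at least $1-\delta/2$.

**Step 2: the phase.** Put $\Lambda_k=k+\log(M/\delta)$. Let $k\ge1$ be least with $2^k\ge C_2N\Lambda_k^{A+1}$, where $C_2$ is a large constant. Phases $1,\dots,k$ take at most $CMk^32^k$ rounds, which is within the stated budget. Throughout these phases, $\log(4j^2/\delta)\le C\Lambda_k$.

**Step 3: a useful trial type.** Consider a sweep of phase $k$ that starts at level $b_0<v$, and put $x=(b_0+v)/2$. Choose $(a,\ell,\tau)$ for which the expression in (3) at $x$ is at most $2H(v)$. Write
$$p=\Pr\big(X^a_\ell(x)\ge x+\tau\big),\qquad m=\lfloor2(v-x)/\tau\rfloor+1.$$
We have $\tau^{-q}\le2H(v)\le2^k$. Hence there is a power of two $n$, with $\ell\le n\le C(\ell+\tau^{-q})\Lambda_k^A$, for which (1) applies at accuracy $\tau/4$ and the confidence radius is at most $\tau/4$. It follows that
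$$mn/p\le CN\Lambda_k^A,$$
with $C$ independent of $C_2$. So $n\le2^k$, and the sweep contains at least $(C_2/C)\Lambda_km/p$ trials of type $(a,\ell,n)$.

**Step 4: one trial.** Suppose such a trial starts with a valid certificate $b\le x$. By monotonicity and induction on $\ell$, the value of the last task stochastically dominates $X^a_\ell(b)$. Compositions preserve (2), so
$$X^a_\ell(b)-b\ge X^a_\ell(x)-x.$$
The last task therefore has value at least $b+\tau$ with probability at least $p$.

Given this, the returned design has utility at least $b+3\tau/4$ with probability at least $1/2$. Its mean observed utility is at least its true utility with probability $1/2$. Thus $b$ rises by at least $\tau/2$ with conditional probability at least $p/8$.

**Step 5: combine.** Call a trial of this type successful if it raises $b$ by at least $\tau/2$, or starts with $b>x$, or starts with an invalid certificate. Each is successful with conditional probability at least $p/8$. For large $C_2$, a Chernoff bound gives $m$ successes except with probability $e^{-2\Lambda_k}\le\delta/(2k)$.

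If all certificates are valid, $m$ successes force $b>x$, since $m\tau/2>x-b_0$. Hence, with probability at least $1-\delta$, each of the $k$ sweeps at least halves $(v-b)_+$. At the end of the phase, $b\ge v-2^{-k}\ge v-\epsilon$, and $b$ never decreases. ∎

## B Proof of Theorem 4.2

### B.1 Parameters

Fix a $T$-round algorithm that reaches $v+\epsilon$ as in Definition 2.2. In particular, $v+\epsilon\le1$. Let $\theta=1/1000$ and $\gamma=1/800$, and let $\kappa\in(0,1)$ be the absolute constant fixed in the proof of Lemma B.1. When $q=2$, read $\nu$ as $1$ below. Put
$$K=\lceil C_1\log(eT)\rceil,\qquad P=K^{c_1}.$$
The letter $c$ denotes exponents that depend only on $q$ and $\nu$. We choose $c_1$ large compared with these, and then choose $C_1$ large. Then $2+\log_2(PT)\le K$, and the quantities $1/K$, $K^c/P$ and $KT^2e^{-\theta K/2}$ are as small as needed, uniformly in $T$.

Suppose for a contradiction that $H(v)>PT$. Then there is $x<v$ such that, with $D=v+\epsilon-x$,
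$$\Pr\big(X^a_\ell(x)\ge x+\tau\big)\le\frac{(\ell+\tau^{-q})\max\{1,D/\tau\}}{PT} \tag{4}$$
for all $a$, all $\tau\in(0,1]$ and all powers of two $\ell$. Note that $D^{-q}\le T$. Define
$$y=x+\frac D2,\qquad \bar h=\frac D{K^{\nu+2}},\qquad \sigma=\frac{\gamma^{-q-1}D}{PT},\qquad \rho_h=\frac\sigma{\min\{h,\bar h\}}.$$

We have $\sigma\bar h^{-q-1}\le K^c/P\le\kappa$. Let $\underline h$ be the smallest of the numbers $h=\bar h2^{-j}$, $j\ge0$, with $\sigma h^{-q-1}\le\kappa$. The *scales* are $\bar h,\bar h/2,\dots,\underline h$. Since $\underline h\ge\sigma\ge D/(PT)$, there are at most $K$ of them. For every $h\in[\underline h,1]$, (4) gives
$$\Pr\big(X^a_\ell(x)\ge x+\gamma h\big)\le\rho_h(\ell+h^{-q}),\qquad \rho_hh^{-q}\le\kappa. \tag{5}$$
By minimality,
$$\rho_{\underline h}\,\underline h^{-q}>\kappa2^{-q-1}. \tag{6}$$

### B.2 What slow chains imply about one step

**Lemma B.1.** Let $h\ge\underline h$ and $x+Kh\le z\le1$. For a mode $a$, put $\xi=g_a(z,\omega)-z$. There is $r\in[0,1]$ such that
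$$\mathbb E\,e^{\theta\min\{\xi,h\}/h}\le e^{C\rho_h-r},\qquad
\Pr(\xi>h/2)\le\begin{cases}C\rho_h&\text{if }r=0,\\ C\rho_hh^{-q}\,r&\text{if }r>0.\end{cases}$$

At the pair $(z,h)$, we call $r$ the *rate* of the mode, call the mode *quiet* if $r=0$, and call the event $\xi>h/2$ a *jump*.

*Proof.* Write $\rho=\rho_h$, $n=h^{-q}$ and $p=\Pr(\xi>h/2)$. Let $\zeta$ be $\xi/h$ clipped to $[-1,1]$, and put
$$m=\mathbb E\zeta,\qquad w=\mathbb E\zeta^2,\qquad Q=|m|+w\le2.$$
If $Q=0$, take $r=0$. Assume $Q>0$.

Build copies $\xi_j,\zeta_j$ from the variables $\omega_j$ that drive $X_j=X^a_j(x)$, and let $S_j=\zeta_1+\dots+\zeta_j$. By (2), $X_j\ge\min\{X_{j-1},z\}+\xi_j$. Induction gives
$$\xi_j\ge-h\ \text{ and }\ S_j\le K\ \text{ for all }j\le\ell\quad\Longrightarrow\quad X_\ell\ge x+hS_\ell. \tag{7}$$

**Step 1: $p\le C\rho(1+nQ)$.** Let $\ell$ be the largest power of two with $\ell-1\le1/(512Q)$. Then $1/\ell\le1024Q$. A walk of at most $\ell-1$ steps distributed as $\zeta$ has total drift at most $1/16$ in absolute value. By Kolmogorov's inequality, it stays in $[-1/8,1/8]$ with probability at least $1-256(\ell-1)w\ge1/2$.

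For $j\le\ell$, let $E_j$ be the event that step $j$ is a jump and that the walks before and after it, each started from $0$, stay in this interval. Then $\Pr(E_j)\ge p/4$. On $E_j$ all other steps have $|\zeta|\le1/4$, so the events are disjoint. By (7), each implies $X_\ell\ge x+h/4$. Now (5) gives $\ell p/4\le\rho(\ell+n)$, which proves the claim.

**Step 2: if $m\ge-2\theta w$, then $Q\le\rho/\kappa$.** Choose a power of two $\ell$ with $1\le\ell Q\le2$, and put $S=S_\ell$. Then
$$\mathbb ES^2=\ell w+\ell(\ell-1)m^2\ge\max\{\ell w,\ell^2m^2\}\ge\tfrac14.$$
Since $e^t\le1+t+t^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm S}\le e^2$, and hence $\mathbb ES^4\le24e^2$. Hölder's inequality gives
$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge1/108.$$
As $\mathbb ES\ge-4\theta$, we get $\mathbb ES_+\ge1/400$. By Cauchy–Schwarz, $\Pr(S\ge\gamma)\ge c_0$ for an absolute constant $c_0>0$. Set $\kappa=e^{-4}c_0/8$.

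Let $p_-=\Pr(\xi<-h)$. Then $p_-\le w$, and $m\le1-2p_-$ implies $p_-\le2/3$. So all $\ell$ increments are at least $-h$ with probability
$$(1-p_-)^\ell\ge e^{-2p_-\ell}\ge e^{-4}.$$
Conditioning on this event leaves the steps independent and makes them stochastically larger. Also, $e^{S_j-jQ}$ is a supermartingale, so $\Pr(\max_{j\le\ell}S_j>K)\le e^{2-K}$. By (7) and (5),
$$4\kappa\le e^{-4}c_0-e^{2-K}\le\Pr(X_\ell\ge x+\gamma h)\le2\rho/Q+\kappa.$$
Thus $Q\le\rho/\kappa$.

**Step 3: the rate.** We have
$$\mathbb Ee^{\theta\min\{\xi,h\}/h}\le\mathbb Ee^{\theta\zeta}\le e^{\theta m+\theta^2w}.$$
If $m\ge-2\theta w$, Step 2 bounds this by $e^{\rho/\kappa}$ and shows that $Q\le1/n$. If $m<-2\theta w$, then $Q\le|m|/\theta$, and the bound is at most $e^{\theta m/2}\le e^{-\theta^2Q/2}$.

Take $r=\theta^2Q/2$ if $Q>1/n$, and $r=0$ otherwise. The first inequality of the lemma follows, and Step 1 gives the second. ∎

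### B.3 The hard generator

The generator keeps a nondecreasing *floor* $F$, initially $y$. It has one *layer* for each scale and one *top layer*. Task $i$ stores the floor $F_i$ at its birth, an *excess* $e_h(i)\ge0$ for each scale, and a number $Y_i\in[y,1]$. The seed has $F_i=Y_i=y$ and zero excesses.

**Mutation.** Suppose task $i$ is mutated in mode $a$, and call the child $i'$. Write $\xi(\omega)=g_a(y,\omega)-y$. Draw independent uniform variables $\omega_h$, one per scale, and $\omega_*$. Let
$$\bar e_h=(F_i+e_h(i)-F)_+$$
be the parent's excess over the current floor.

The child's excess $e_h(i')$ is the largest of the following terms that apply:

- $0$;
- $\bar e_h+\min\{\xi(\omega_h),h\}$, if $\bar e_h>0$ or $h=\underline h$;
- $(K/2+1)h$, if $\xi(\omega_h)>h/2$.

Likewise, $Y_{i'}$ is the largest of:

- $y$;
- $g_a(Y_i,\omega_*)$, if $Y_i>y$;
- $g_a(x+D,\omega_*)$, if $\xi(\omega_*)>\bar h/2$.

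**Objectives.** The utility of design $\mathbf x$ on task $i$ is
$$G_i(\mathbf x)=F_i+\max\Big\{\max_h e_h(i)\varphi_{i,h}(\mathbf x),\ (Y_i-F_i)_+\,\varphi_{i,*}(\mathbf x)\Big\}. \tag{8}$$
Each $\varphi$ takes values in $[0,1]$ and attains $1$. Hence
$$U^{(i)}=\max\Big\{F_i+\max_he_h(i),\ Y_i\Big\}.$$
When $q=2$, take every $\varphi\equiv1$, with $f^{(i)}\equiv0$ and $u^{(i)}\equiv G_i$.

In the Matérn case, the RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$ (see [15]). Constants therefore have finite norm, and a fixed smooth bump rescaled to a cube of side $s\le1$ has norm at most $Cs^{-\nu}$.

Give the top layer the cube $[1/2,1]^d$, and give each scale its own cube of side $1/(2K)$ inside $[0,1/2]^d$. For each task and layer, split that cube into $\lceil\tau^{-1/\nu}\rceil^d$ equal cells and put the bump in an independent uniform cell. Here $\tau=K^{\nu+2}h$ for scale $h$, and $\tau=Y_i-y$ for the top layer. If $Y_i=y$, the top term vanishes and needs no bump.

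The supports are disjoint, so the maximum in (8) is a sum. We show below that $e_h(i)\le Kh$. Each scale then contributes norm at most $C/K$, and the top layer contributes at most $C$. So $f^{(i)}=G_i/L$, with $u^{(i)}(t)$ equal to $Lt$ clipped to $[0,1]$, is an admissible task with utility $G_i$ whenever $G_i\le1$.

In both cases, an evaluation is equivalent to observing $G_i(\mathbf x)$ with Gaussian noise of a fixed variance. For a fixed design, over the choice of cell,
$$\Pr\big(\varphi_{i,h}(\mathbf x)>0\big)\le(K^{\nu+2}h)^{q-2},\qquad \Pr\big(\varphi_{i,*}(\mathbf x)>0\big)\le(Y_i-y)^{q-2}. \tag{9}$$

**Epochs.** Each scale $h$ divides time into its own *epochs*. The *exposure* of an epoch is the sum of $(e_h(i)\varphi_{i,h}(\mathbf x))^2$ over the evaluations $(i,\mathbf x)$ so far of tasks born in that epoch. The epoch ends after the first round in which one of the following happens:

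- **(E1)** a task is born with excess above $(K-1)h$ in layer $h$;
- **(E2)** a mode that is quiet at $(y,h)$ jumps in layer $h$;
- **(E3)** the exposure reaches $1$.

The floor is then raised by $Kh$, and a new epoch of scale $h$ begins.

By induction, every task has $e_h(i)\le Kh$. Indeed, a parent born before the current epoch has $\bar e_h=0$, and a parent born in it has $\bar e_h\le(K-1)h$.

**Lemma B.2.** Every call made while $F\le y+D/4$ returns an admissible task and satisfies the domination in Definition 2.1.

*Proof.* We have $F+K\bar h<x+D\le1$, so the child is admissible. Let $U\ge y$ be the parent's value. If $U=Y_i>y$, then $Y_{i'}\ge g_a(U,\omega_*)$, and we are done.

Otherwise $U\le z:=F+\bar e$, where $\bar e=\max_h\bar e_h$. Let $h^*$ attain this maximum, with $h^*=\underline h$ if $\bar e=0$. Since $z\ge y$, (2) gives $g_a(U,\omega)\le z+\xi(\omega)$.

Fix a threshold $z+t$, and let $\Omega=\{\omega:g_a(U,\omega)\ge z+t\}$. On $\Omega$ we have $\xi\ge t$. It suffices to find one layer that reaches $z+t$ whenever its own variable lies in $\Omega$.

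- If $t\le h^*$, layer $h^*$ gives excess at least $\bar e+t$.
- If $h^*<t\le\bar h$, take the scale with $h/2<t\le h$. Then $h\ge2h^*$, so $\bar e\le Kh/2$. Layer $h$ jumps and gives excess at least $(K/2+1)h\ge\bar e+t$.
- If $t>\bar h$, the top layer gives $Y_{i'}\ge g_a(x+D,\omega_*)\ge g_a(U,\omega_*)\ge z+t$. ∎

The *hard generator* follows this construction until $F>y+D/4$. After that it returns only tasks of value $1$. It therefore meets $g$.

In the next two subsections we analyze the construction without this switch. It remains a well-defined process of Gaussian observations with means (8).

### B.4 The floor rises slowly

**Lemma B.3.** Consider two adaptive Gaussian experiments $\Pr$ and $\Pr_0$, with the same fixed noise variance and the same law for all other randomness. Suppose that, up to a bounded stopping time, they differ only by predictable shifts $\Delta_t$ of the observation means, with $\sum_t\Delta_t^2\le2$. Then every event $E$ determined by that time satisfies $\Pr(E)\le C\sqrt{\Pr_0(E)}$.

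*Proof.* Include all randomness other than the noise in the initial $\sigma$-field. Let $s^2$ be the variance and $Z$ the stopped likelihood ratio. Then $Z^2\exp(-\sum_t\Delta_t^2/s^2)$ is the likelihood ratio for the shifts $2\Delta_t$, so it has $\Pr_0$-mean one. Thus $\mathbb E_0Z^2\le e^{2/s^2}$. Apply Cauchy–Schwarz. ∎

**Lemma B.4.** With probability at least $9/10$, the final floor is at most $y+D/4$.

*Proof.* Fix a scale $h$, write $\rho=\rho_h$, and condition on everything up to the start of one of its epochs. Rates and jumps refer to $(y,h)$.

**Step 1: a reference experiment.** Define $\Pr_0$ by omitting layer $h$ from (8) for all newly born tasks, and by making no further raises for scale $h$. We still compute the excesses in layer $h$ and monitor (E1)–(E3).

Under $\Pr_0$, the mutation tree, its modes, the queries and the floors are independent of the new variables of layer $h$. Condition on them. We bound the probability that (E1), (E2) or (E3) occurs within $t\le\min\{T,1/\rho\}$ rounds.

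**Step 2: (E1) and (E2).** Raising the floor only reduces excesses. So (E1) requires a path segment born in the epoch on which $\sum\min\{\xi,h\}>(K/2-2)h$. There are at most $T^2$ segments. By Lemma B.1 and Markov's inequality, (E1) has probability at most $CT^2e^{-\theta K/2}$. By the same lemma, (E2) has probability at most $C\rho t$.

**Step 3: positive excess is unlikely.** Fix a task $i$ born within these $t$ rounds. Number the edges of its ancestral path that lie in the epoch, in order. Let $r_j$ be the rate of edge $j$, and put $R_j=\sum_{l>j}r_l$. We claim that
$$\Pr\nolimits_0\big(e_h(i)>0\text{ and none of these edges is a quiet jump}\big)\le CK\rho h^{-q}. \tag{10}$$
For $h=\underline h$, this follows from (6).

For $h>\underline h$, zero excess can become positive only through a jump. Let $j$ be the last edge at which the term $(K/2+1)h$ applied and determined the excess. Then $e_h(i)>0$ forces $\sum_{l>j}\min\{\xi_l,h\}>-Kh$. By independence and Lemma B.1, the probability in (10) is at most
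$$C\rho h^{-q}\sum_jr_j\min\{1,e^{\theta K+C-R_j}\}.$$
The intervals $[R_j,R_j+r_j)$ are disjoint and have length at most $1$. So the sum is at most
$$\int_0^\infty\min\{1,e^{\theta K+C+1-s}\}\,ds\le CK.$$
This proves (10).

**Step 4: (E3).** Before (E1) or (E2) occurs, (9) and (10) bound the expected exposure from one evaluation by
$$(Kh)^2(K^{\nu+2}h)^{q-2}\cdot CK\rho h^{-q}\le K^c\rho.$$
By Markov's inequality and Step 2, the $\Pr_0$-probability of an ending within $t$ rounds is at most $K^c\rho t+CT^2e^{-\theta K/2}$, after enlarging $c$.

**Step 5: counting epochs.** With this $c$, let $t_h=1/(K^{c+1}\rho)$. Call an epoch *short* if it ends after fewer than $t_h$ rounds.

Until the epoch ends, the real and reference experiments differ only in their observation means. The squared shifts sum to at most the exposure, which is at most $2$ because each term is at most $1$. By Lemma B.3, each epoch is short with conditional probability at most $1/2$.

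At most $T/t_h+1$ epochs are not short. So the expected number of epochs of scale $h$ is at most $2(T/t_h+1)$. Summing over the scales,
$$\mathbb E[F-y]\le\sum_h2Kh\Big(\frac{K^{c+1}\sigma T}h+1\Big)\le2K^{c+3}\sigma T+4K\bar h\le\frac D{40}.$$
Markov's inequality completes the proof. ∎

### B.5 Large jumps go unnoticed

**Lemma B.5.** With probability at least $9/10$, the output task has $Y_i=y$.

*Proof.* Now let $\Pr_0$ omit the top layer from (8) for the whole run. Under $\Pr_0$, the tree, modes, queries, floors and output are independent of the top layer's variables. Condition on them. Put $\bar\rho=\sigma/\bar h$, so that $\bar\rho T\le K^c/P$.

**Step 1: bands.** Let $K_1=K^{\nu+2}/2\ge K$. For $k\ge0$, put
$$\eta_k=2^k\bar h,\qquad z_k=x+K_1\eta_k=x+2^{k-1}D.$$
Thus $z_0=y$ and $z_1=x+D$. At most $K$ indices have $z_k\le1$. For each of them, apply Lemma B.1 at $(z_k,\eta_k)$ to the increments $\xi^k=g_a(z_k,\omega_*)-z_k$. This defines $k$-jumps and $k$-rates, and $\rho_{\eta_k}=\bar\rho$.

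Let $\mathcal G$ be the event that, for every such $k$, no edge of $k$-rate zero is a $k$-jump, and every path segment with total $k$-rate $R$ satisfies
$$\sum\min\{\xi^k,\eta_k\}\le(K-R)\eta_k. \tag{11}$$
By Lemma B.1, a given segment violates (11) with probability at most $e^{C\bar\rho T-R-\theta(K-R)}\le Ce^{-\theta K}$. Therefore
$$\Pr\nolimits_0(\mathcal G^c)\le CK\bar\rho T+CKT^2e^{-\theta K}. \tag{12}$$

**Step 2: tracing a high value backwards.** Define $A_0(i)=\{Y_i>y\}$, and $A_k(i)=\{Y_i>z_{k+1}\}$ for $k\ge1$. The *$k$-window* of $i$ is the shortest final segment of its ancestral path with total $k$-rate at least $4K_1$. If there is none, it is the whole path. Let $i^-$ be the task at which the window starts.

We claim that on $\mathcal G\cap A_k(i)$, either the window contains a $k$-jump or $A_{k+1}(i^-)$ holds. Suppose it contains no $k$-jump. By (11), the sum of $\xi^k$ over any suffix of the window is at most $K_1\eta_k$. If $i^-$ is not the seed, the sum $\Sigma$ over the whole window is at most $-3K_1\eta_k$.

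*Case $k=0$.* Without a $0$-jump, the top layer cannot leave $y$. So it exceeds $y$ throughout the window, and $i^-$ is not the seed. Each step raises it by at most $\xi^0$. Hence
$$Y_{i^-}\ge Y_i-\Sigma>y+3K_1\eta_0=z_2.$$

*Case $k\ge1$.* By (2) and $z_k\ge x+D$, each step from $Y$ to $Y'$ satisfies
$$(Y'-z_k)_+\le\big((Y-z_k)_++\xi^k\big)_+.$$
Iterating, $(Y_i-z_k)_+$ is at most the maximum of $0$, the suffix sums, and $(Y_{i^-}-z_k)_++\Sigma$. Since $Y_i-z_k>K_1\eta_k$, we must have
$$(Y_{i^-}-z_k)_++\Sigma>K_1\eta_k.$$
As $\Sigma\le K_1\eta_k$, the task $i^-$ is not the seed. Therefore $Y_{i^-}>z_k+4K_1\eta_k>z_{k+2}$. This proves the claim.

**Step 3: tail bounds.** Windows are fixed by our conditioning and have total rate at most $4K_1+1$. By Lemma B.1, the probability of a $k$-jump on a window edge of positive rate is at most $CK_1\bar\rho\,\eta_k^{-q}$. The event $A_k$ is empty for $k\ge1$ once $z_{k+1}\ge1$. Iterating Step 2 and summing a geometric series gives
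$$\Pr\nolimits_0\big(\mathcal G\cap A_k(i)\big)\le CK_1\bar\rho\,\eta_k^{-q}. \tag{13}$$
If $k$ is the largest index for which $A_k(i)$ holds, then $Y_i-y\le4K_1\eta_k$. Summing (13) over the bands,
$$\mathbb E_0\big[(Y_i-y)^q\,\mathbf 1_{\mathcal G}\big]\le K^c\bar\rho. \tag{14}$$

**Step 4: change of measure.** Let the top exposure be the sum of $((Y_i-F_i)_+\varphi_{i,*}(\mathbf x))^2$ over all evaluations. Let $E$ be the event that it reaches $1$ or that the output has $Y_i>y$.

By (9) and (14), the first alternative occurs together with $\mathcal G$ with probability at most $K^c\bar\rho T$. By (13) with $k=0$ and $D^{-q}\le T$, so does the second. With (12), this makes $\Pr_0(E)$ as small as needed.

Stop when the top exposure reaches $1$ or the output is chosen. The event $E$ is determined by then, and the squared shifts sum to at most $2$. Lemma B.3 gives $\Pr(E)\le1/10$. ∎

### B.6 Completing the proof

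With probability at least $4/5$, the conclusions of Lemmas B.4 and B.5 both hold. On that event the hard generator never switches, and the output has value at most
$$y+D/4+K\bar h<x+D=v+\epsilon.$$
The hard generator meets $g$, so this contradicts the choice of algorithm. Hence $H(v)\le PT$. ∎

## C Proofs for Section 4.2

**Proof of Corollary 4.4.** Assume statement 2, and insert its chain in (3) at $x=U^\star-\Delta$. The resulting cost is $\tilde O(\Delta^{-q})$. So $H(U^\star-\epsilon)=\tilde O(\epsilon^{-q})$, and Theorem 4.1 gives statement 1.

Assume statement 1. Theorem 4.2 with $\epsilon=\Delta/4$ gives $H(U^\star-\Delta/2)=\tilde O(\Delta^{-q})$. Take a nearly optimal triple in (3) at $x=U^\star-\Delta$, with success probability $p$. Then
$$(\ell+\tau^{-q})/p=\tilde O(\Delta^{-q}).$$
Since $p>0$ forces $\tau\le\Delta$, the bounds on $\ell$, $\tau$ and $p$ follow. ∎

**Proof of Proposition 4.5.**

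(a) The guarantee is $g(x,\omega)=(1+\min\{x,Z\})/2$ with probability $p$, and $0$ otherwise. Here $Z\in[0,1]$ is independent of that choice, with $\Pr(Z\ge1-\Delta)=\Delta^\beta$. This satisfies (2).

For the upper bound, take $\ell=1$ and $\tau=(1-x)/2$. For the lower bound, take $x=1-2\epsilon$. Only $\tau\le2\epsilon$ can succeed, and the last mutation alone limits the success probability to $p(4\epsilon)^\beta$.

(b) For the upper bound, take $\ell=1$ and $\tau=s$. For the lower bound, take $x=0$. Gaining $\tau$ requires the last $j=\lceil\tau/s\rceil$ mutations to succeed. The cost is therefore at least $(js)^{-q-1}/(2p^j)$. Since $p\le1/2$, this is $\Omega(s^{-q-1}/p)$ uniformly in $j$.

(c) For the upper bound, take $\tau=s^{2/(q+2)}$ and $\ell\asymp\tau^2/s^2=\tau^{-q}$. The unclipped walk gains $\tau$ with constant probability. Clipping at $0$ only helps, and the probability of reaching $1$ tends to zero with $s$. The cost is $O(\tau^{-q-1})$.

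For the lower bound, take $x=1/4$. A gain of $\tau$ requires the displacement of the unclipped walk to leave $(-\tau/4,\tau/4)$. By Kolmogorov's inequality, this has probability at most $16\ell s^2/\tau^2$. The cost is thus $\Omega(\max\{\tau^{-q-1},\tau/s^2\})$, and minimizing over $\tau$ gives the claim. ∎

**Proof of Proposition 4.6.** Use a seed of value $0$, tasks with zero objective and constant utility, and generators that follow $g$ exactly.

(a) Let one uniformly random mode have $g_a\equiv1$, and let the others have $g_a\equiv0$. Until the good mode is used, the observations do not depend on which mode it is. So it is used within $T$ rounds with probability at most $T/M$.

(b) Take levels $0=x_0<x_1<\dots<x_{M-1}\le\eta<1/2$ and $x_M=1$. For a uniformly random permutation $\pi$ of $[M]$, set
$$g_{\pi(j)}(x,\omega)=x_j\,\mathbf 1\{x\ge x_{j-1}\}.$$
These maps are monotone, and applying $\pi(1),\dots,\pi(M)$ in order reaches $1$.

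Consider the path to the first task of value $1$, starting from its last ancestor of value $0$. The level index stays positive after that ancestor, rises by at most one per step, and ends at $M$. So the modes first appear on this segment in the order $\pi(1),\dots,\pi(M)$. A tree with $T$ edges has at most $T^2$ segments, and therefore succeeds for at most $T^2$ permutations.

Until value $1$ appears, the run can be coupled with a run on pure noise, with error probability tending to zero as $\eta\to0$. The tree built on pure noise is independent of $\pi$. An algorithm that succeeds for all $\pi$ and $\eta$ must therefore have $T^2/M!\ge1/2$. ∎
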